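# PROVABLE LIMITS OF DEEP HIERARCHICAL IMITATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tasks that mix long-range planning with fine control are often taught by demonstration. In a deep hierarchical MDP, the cost of reinforcement learning is a sum over levels instead of a product, and the corresponding question for imitation was left open. We study the tabular model with known rewards, unknown transitions and an optimal expert. Suppose there are $L\ge4$ levels, the total horizon is $H$, and each level has at most $S$ states, $A$ actions and $Z$ endstates, where $S\ge16$ and $2\le A\le S$. We prove that after $N$ episodes with the expert, even interactive ones, every learner has worst-case loss
$$\Omega\Big(H\min\big\{1,\ \sqrt{SAZ/N},\ S^{3/2}AZ/N\big\}\Big).$$
This holds for all horizons when $Z=S$, and for every $Z\le S$ when the three top horizons are $3,2,2$. A computationally inefficient algorithm attains this rate from demonstrations alone, up to logarithmic factors and an additive term $H^2SAZ/N$. For fixed horizons, $A=Z=S$ and $N\ge S^4$, we find that the minimax loss at every depth $L$ is $\tilde\Theta(S^{\min\{L,7/2\}}/N)$.

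## 1 INTRODUCTION

Reinforcement learning (RL) is expensive when success depends on a long sequence of decisions. Two remedies are common. One arranges the task as a hierarchy, so that a low-level skill is reused in many high-level situations. The other shows the agent how an expert behaves. Le et al. (2018) combined them to make progress on games such as Montezuma's Revenge.

The paper *Provable Benefits of Deep Hierarchical RL*, cited below as [HRL], analyzes the first remedy. It introduces hierarchical MDPs (hMDPs), in which the dynamics of a level are shared across all states of the levels above it. It proves a regret bound that grows with the square root of the number of episodes and adds up the sizes of the levels. Its conclusion asks for statistical guarantees when an expert is also available.

How far can an expert improve this result? In a flat MDP, $N$ demonstrations give a loss that is linear in the number of states, independent of the number of actions, and proportional to $1/N$ (Rajaraman et al., 2020). The natural guess for an hMDP is therefore $\sum_\ell|\mathcal S_\ell|/N$ times a function of the horizon.

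We show that this guess is false, and we identify the correct dependence on the state space. Rewards are known, as in [HRL], and the expert is optimal. Let $S,A,Z$ bound the numbers of states, actions and endstates per level.

- **Lower bound (Theorem 4.1).** With at least four levels, the worst-case loss is $\Omega(H\min\{1,\sqrt{SAZ/N},S^{3/2}AZ/N\})$, even for interactive learners. We assume $S\ge16$, $2\le A\le S$, and either $Z=S$ or top horizons $(3,2,2)$. The slow rate of ordinary RL thus persists until $N\approx S^2AZ$.
- **Upper bound (Theorem 4.2).** For every hMDP, a passive but computationally inefficient learner attains this rate up to logarithms and an additive $H^2SAZ/N$. In the setting of the lower bound, the two match up to logarithms whenever $\min\{S,N/(SAZ)\}\ge H^2$.
- **Regret (Corollary 4.3).** In the same setting, with $S\ge H^2$ and one demonstration per episode, the minimax regret is $\tilde\Theta(HS^{3/2}AZ)$ once there are at least $S^2AZ$ episodes.
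- **Depth (Corollary 4.4).** For fixed horizons, $A=Z=S$ and $N\ge S^4$, the exponent of $S$ is $1,2,3$ at depths $1,2,3$, and is $7/2$ at every greater depth.

**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 contains the lower bound, the algorithm and their consequences. Section 5 outlines the arguments and Section 6 lists open questions. Complete proofs are in the appendices.

## 2 RELATED WORK

For flat tabular MDPs with time-dependent transitions, Rajaraman et al. (2020) show that the minimax loss of imitating a deterministic expert is $\Theta(\min\{H,|\mathcal S|H^2/N\})$. In an hMDP, their upper bound involves $\prod_\ell|\mathcal S_\ell|$. Foster et al. (2024) obtain $O(H\log|\Pi|/N)$ for a deterministic expert in a class $\Pi$. Since our expert may break ties arbitrarily, $\log|\Pi|$ can again be as large as the product. Joshi et al. (2025), whose method is related to that of Syed & Schapire (2007), obtain a $1/N$ rate in contextual bandits from a small reward class. Our Lemma B.4 is an analogue of their result for unknown stochastic transitions. Used alone, it gives $S^2AZ/N$.

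An hMDP is a special factored MDP. Regret bounds for factored MDPs are due to Osband & Van Roy (2014), Tian et al. (2020) and Chen et al. (2021), and Rosenberg & Mansour (2021) strengthen the lower bounds. Uehara & Sun (2022) treat offline data, and Chang et al. (2021) study model-based imitation. These worst-case guarantees decay as $N^{-1/2}$, and the regret lower bounds do not allow an expert. Rashidinejad et al. (2021) connect the $N^{-1/2}$ and $N^{-1}$ rates in flat MDPs through pessimism. Our first phase combines pessimism with the reference-function technique of Sidford et al. (2018) and Xie et al. (2021).

Hierarchical imitation is also studied by Le et al. (2018), who consider the cost of expert labels, and by Zhang & Paschalidis (2021), who analyze EM for options. Jonsson et al. (2026) study two-level best policy identification without an expert. We know of no earlier minimax analysis of imitation in hMDPs.

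## 3 PRELIMINARIES

### 3.1 DEEP HIERARCHICAL MDP

We use the model of [HRL]. Level $\ell\in[L]$ has states $\mathcal S_\ell$, actions $\mathcal A_\ell$, a horizon $H_\ell\ge2$ and a reset distribution $P_0^\ell$. An episode has $H=\prod_\ell H_\ell$ steps, indexed by $h=(h_1,\dots,h_L)$ with $h_1$ changing fastest. All levels start from their reset distributions.

At a step $h<H$, the acting level is the least $\ell$ with $h_\ell<H_\ell$. The agent plays $a\in\mathcal A_\ell$ and receives $r(s^1,\dots,s^L,a)\in[0,1]$. Level $\ell$ moves according to $P(\cdot\mid s^\ell,a,s^{\ell-1})$, the lower levels are reset, and the higher levels stay fixed. At the last step, the agent plays a level-$L$ action and only collects the reward.

Whenever $h_\ell=H_\ell$, the state $s^\ell$ must lie in a set $\mathcal S'_\ell$ of *endstates*. Put $\mathcal E_\ell=\mathcal S_\ell\times\mathcal A_\ell\times\mathcal S'_{\ell-1}$, where $\mathcal S'_0$ is a singleton, and define
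$$M=\sum_{\ell}|\mathcal E_\ell|,\qquad D=\sum_\ell|\mathcal E_\ell||\mathcal S_\ell|.$$
An hMDP has *size* $(S,A,Z)$ if $|\mathcal S_\ell|\le S$, $|\mathcal A_\ell|\le A$ and $|\mathcal S'_\ell|\le Z$ for every $\ell$. In that case $M\le LSAZ$ and $D\le LS^2AZ$.

### 3.2 DEEP HIERARCHICAL IMITATION LEARNING OBJECTIVE

The learner knows the sets, the horizons and the reward. It does not know the transitions or the reset distributions. The expert follows an arbitrary optimal policy $\pi^*$.

A *passive* learner receives $N$ independent expert trajectories. An *interactive* learner plays $N$ episodes and is told the expert's action before each of its own moves. It can therefore simulate a passive learner.

Either learner outputs a policy $\hat\pi$, which may be randomized and history-dependent. Its *loss* is $\mathbf E[V^*-V^{\hat\pi}]$, where values are averaged over the initial state. Minimax losses are taken over hMDPs of a given size and given horizons, with deterministic Markov experts.

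Let $\iota=\ln\big(2HN\prod_\ell|\mathcal S_\ell||\mathcal A_\ell|\big)$. The notation $\tilde O$ hides fixed powers of $\iota$. Since $L\le\log_2H$, these are polylogarithmic in $H,N,S,A$. They do include powers of $L$, which we do not optimize.

## 4 LOWER BOUND AND ALGORITHM

### 4.1 LOWER BOUND

**Theorem 4.1.** *Let $L\ge4$, $S\ge16$, $2\le A\le S$ and $1\le Z\le S$. Assume that either*

*(i) $Z=S$, or*

*(ii) $(H_{L-2},H_{L-1},H_L)=(3,2,2)$.*

*For every $N\ge1$ and every interactive learner, there are an hMDP of size $(S,A,Z)$ with the given horizons and a deterministic Markov optimal expert such that*
$$\mathbf E[V^*-V^{\hat\pi}]\ \ge\ cH\min\Big\{1,\ \sqrt{\frac{SAZ}{N}},\ \frac{S^{3/2}AZ}{N}\Big\},$$
*where $c>0$ is an absolute constant.*

[HRL] emphasizes the case of few actions and few endstates. Case (ii) shows that the power $S^{3/2}$ is needed even with two actions and one endstate.

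### 4.2 IMITATION WITHIN A PESSIMISTIC BUDGET

We first rewrite an episode as a sequence of single random draws, each a transition or a reset. We add a trivial draw for the last step. There are
$$T=1+\sum_\ell\prod_{i\ge\ell}H_i\le2H$$
draws in total. A *node* $x$ consists of a time $t\le T+1$ and a joint state, and the first node $x_1$ is fixed. Reset draws have one action and no reward. We divide all rewards by $H$, so every path earns at most $1$.

A node and an action determine a *row* $e(x,a)$, which is a transition tuple, a reset, or the trivial draw. An outcome $y\sim P_{e(x,a)}$ is observed and determines the next node $f(x,a,y)$. There are at most $3M$ rows, with at most $3D$ entries in total. At unreachable nodes where the child is not in an endstate, we use the row of a fixed endstate. Any collection of rows then defines a process. We write $Pg(x,a)$ and $\mathrm{sd}(g)(x,a)$ for the mean and standard deviation of $g(f(x,a,y))$.

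The first phase computes lower bounds on values. It uses the following consequence of Maurer & Pontil (2009, Theorems 4 and 10). From $m\ge0$ i.i.d. samples in $[-1,1]$ with mean $\bar g$ and standard deviation $s$, one can compute a number LCB such that, with probability at least $1-\delta$,
$$0\le\bar g-\mathrm{LCB}\le s\sqrt{\frac{\lambda}{m+1}}+\frac{\lambda}{m+1},\qquad 1\le\lambda=O(\ln(2/\delta)).\tag{1}$$
For $m\ge 2$ this is the empirical Bernstein lower bound, and for $m\le1$ it is $-1$.

We split the data into batches indexed by $(j,t)$. Let $m_e^{j,t}$ count all draws from row $e$ in batch $(j,t)$. Let $\mathrm{LCB}_{j,t}(g)(x,a)$ be the estimate of $Pg(x,a)$ formed from the draws of row $e(x,a)$ in that batch. The parameter $\delta$ is fixed in Appendix B.1. For a node at time $t$ and $e=e(x,a)$, put
$$\mu(x,a)=\sum_{j}\frac{\lambda}{m_e^{j,0}+1},\qquad \nu(x,a)=\mu(x,a)+\sum_j\frac{\lambda}{m_e^{j,t}+1}.\tag{2}$$

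The second phase imitates the expert in a *budgeted process*. Given the output $\underline Q,\underline V$ of the first phase, an action has cost $c(x,a)=\underline V(x)-\underline Q(x,a)\ge0$. A controller may stop at any time, and it must keep its total cost at most $\beta$. Under a candidate model $P'$, a trajectory has payoff
$$G_{P'}=\mathrm{clip}_{[0,\beta]}\Big(\sum_t(r+P'\underline V-\underline Q)(x_t,a_t)\Big)-\sum_tc(x_t,a_t)\ \in[-\beta,\beta],\tag{3}$$
where the sums run over the actions played before stopping.

---

**Algorithm 1** Budgeted Imitation for Hierarchical MDPs

1. Set $n=\lfloor N/3\rfloor$, $J=\lceil\log_2(T^2N)\rceil+2$, $\beta=\sqrt{M/D}$ and $\underline V_0=0$.
2. Reserve $n$ demonstrations. From the rest, form disjoint batches $(j,0)$ of size $\lfloor n/J\rfloor$ and $(j,t)$ of size $\lfloor n/(JT)\rfloor$, for $j\in[J]$ and $t\in[T]$.
3. For $j=1,\dots,J$, set $\underline V_j=0$ at time $T+1$. Then, for $t=T,\dots,1$, compute at all nodes of time $t$
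$$\underline Q_j=\mathrm{clip}_{[0,1]}\big(r+\mathrm{LCB}_{j,0}(\underline V_{j-1})+\mathrm{LCB}_{j,t}(\underline V_j-\underline V_{j-1})\big),\qquad \underline V_j=\max_a\underline Q_j.$$
4. Put $\underline Q=\underline Q_J$ and $\underline V=\underline V_J$. If $N\le\max\{D,2\}$, return the greedy policy of $\underline Q$.
5. In each reserved demonstration, find the first time $t$, if any, with $\sum_{s\le t}c(x_s,a_s)>\beta$ or $\sum_{s\le t}\nu(x_s,a_s)>1/100$. Replace $a_t$ by "stop" and discard the remainder.
6. Let $\mathcal P$ contain all models whose entries are multiples of $1/(N^2T\max_\ell|\mathcal S_\ell|)$. Apply the selection rule (10) of Appendix B.4 to the truncated demonstrations, with models $\mathcal P$ and payoffs (3).
7. Return the policy that follows the selected policy until it stops, and is greedy for $\underline Q$ afterwards.

---

The algorithm enumerates joint states and models. Its purpose is to determine the statistical limit.

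### 4.3 GUARANTEE FOR ALGORITHM 1

**Theorem 4.2.** *For every hMDP and every optimal expert, Algorithm 1 satisfies*
$$\mathbf E[V^*-V^{\hat\pi}]=\tilde O\Big(H\min\Big\{\sqrt{\frac MN},\ \frac{\sqrt{MD}}{N}\Big\}+\frac{H^2M}{N}\Big).$$
*There is also a passive learner with loss $\tilde O(HD/N)$.*

To compare the theorems, take the setting of Theorem 4.1 with $N\ge SAZ$, and let $s=\min\{S,N/(SAZ)\}$. In units of $HSAZ/N$, the minimax loss lies between $\Omega(\sqrt s)$ and $\tilde O(\min\{\sqrt s+H,s\})$. The bounds match up to logarithms when $s\ge H^2$. Their ratio is always $\tilde O(\sqrt H)$.

**Corollary 4.3.** *Suppose an agent plays $K$ episodes and receives a fresh demonstration before each one. Under the assumptions of Theorem 4.1, its minimax expected regret is*
$$\Omega\big(H\min\{K,\sqrt{SAZK},S^{3/2}AZ\}\big)\quad\text{and}\quad\tilde O\big(H\min\{\sqrt{SAZK},S^{3/2}AZ\}+H^2SAZ\big).$$

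**Corollary 4.4.** *Fix $L\ge1$ and the horizons. For $A=Z=S\ge16$ and $N\ge S^4$, the minimax loss of both passive and interactive learners is*
$$\tilde\Theta\big(S^{\min\{L,\,7/2\}}/N\big),$$
*with constants depending on the horizons.*

## 5 PROOF SKETCH

For the lower bound, each of $m\approx SAZ$ transition tuples hides $d\lesssim S$ signs. One upper level selects an action. Another selects a row of a Hadamard matrix, which decides the winning outcomes. Compared with a safe action, the selected action is better or worse by about $1/\sqrt d$. One such decision reveals at most two bits, so about $md$ decisions are needed to learn. We make the decision occur with probability about $md/N$ per episode. The loss is then of order $Hm\sqrt d/N$.

For the upper bound, a finite model class allows imitation with error $\tilde O(RD/N)$, where $R$ is the range of the payoff. The budget reduces this range from $1$ to $2\beta$. The budget also prevents the learner from following the expert on some trajectories. The total error of pessimism along an expert trajectory has second moment $\tilde O(M/N)$, apart from a remainder of mean $\tilde O(HM/N)$. The budget therefore costs only $\tilde O(M/(\beta N)+HM/N)$. Balancing $\beta D/N$ against $M/(\beta N)$ gives $\sqrt{MD}/N$.

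## 6 CONCLUSION

We have bounded how much an optimal expert can improve the guarantee of [HRL]. In the settings of Theorem 4.1, with fixed horizons, the fast rate begins at about $S^2AZ$ demonstrations and equals $S^{3/2}AZ/N$ up to logarithms. Interaction does not improve it. Two questions remain.

**Long Horizons** We do not know whether the additive term in Theorem 4.2 can be removed. With few endstates and long top-level horizons, our lower bound does not apply, and the rate could be smaller.

**Unknown Rewards** The first phase uses the reward. It would be interesting to know whether the same rate is possible when the reward is an unknown sum of per-level terms.

# A PROOF OF THEOREM 4.1

## A.1 NOTATION AND A GUESSING LEMMA

Let $d$ be a power of two, and let $v_1,\dots,v_d\in\{\pm1\}^d$ be the rows of the Sylvester–Hadamard matrix. Let $\theta=(\theta_e)_{e\in[m]}$ be uniform on $\{\pm1\}^{m\times d}$, and put $u_{e,j}=\langle\theta_e,v_j\rangle/d$.

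**Lemma A.1.** *Let $\omega$ be independent of $\theta$, and let $q\in[0,1]^{m\times d}$ be a function of $(\omega,\theta)$. Suppose that for each $\omega$ it takes at most $4^{k(\omega)}$ values, where $\mathbf Ek\le md/200$. Then*
$$\mathbf E\,\frac1{md}\sum_{e,j}\big[(u_{e,j})_+-q_{e,j}u_{e,j}\big]\ge\frac1{6\sqrt d}.$$

*Proof.* Each $u=u_{e,j}$ is symmetric, with $\mathbf Eu^2=1/d$ and $\mathbf Eu^4\le3/d^2$. Hölder's inequality gives
$$\mathbf Eu_+=\tfrac12\mathbf E|u|\ge\frac{(\mathbf Eu^2)^{3/2}}{2(\mathbf Eu^4)^{1/2}}\ge\frac{0.288}{\sqrt d}.$$

The average of $q_{e,j}u_{e,j}$ equals $\langle\theta,w\rangle$, where $w_e=(md^2)^{-1}\sum_jq_{e,j}v_j$. Orthogonality gives $\|w\|_2^2\le1/(md^2)$. For fixed $\omega$, the vector $w$ lies in a fixed set of at most $4^{k(\omega)}$ such vectors. The sub-Gaussian maximal inequality and Jensen's inequality yield
$$\mathbf E\langle\theta,w\rangle\le\sqrt{\frac{2\ln4\cdot\mathbf Ek}{md^2}}\le\frac{0.118}{\sqrt d}.$$
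Subtracting proves the lemma. $\square$

## A.2 THE HARD INSTANCES

Let $S_0=\lfloor S/4\rfloor$, $B=\min\{A-1,S_0\}$ and $d\le S/8$. Index the hidden vectors by $e=(s,z,b)\in[S_0]\times[Z]\times[B]$. Then $m=S_0ZB\ge SAZ/25$.

Call a value of $(h_{L-1},h_L)$ a *slot*. There are $n_0=H_{L-1}H_L$ slots per episode, and level $L-2$ is reset at the start of each. We choose $d$ and a parameter $\rho\in(0,1]$ later.

Only level $L-2$ has more than one action. Levels below $L-3$ have one state. The top four levels start as follows.

- Level $L-3$ resets to a uniform $z\in[Z]$ and does not move.
- Level $L-2$ resets to a uniform *active* state $s\in[S_0]$ with probability $\rho/n_0$. Otherwise it resets to an absorbing state *idle*.
- Level $L-1$ resets to a uniform start state $b\in[B]$.
- Level $L$ resets to a uniform start state $j\in[d]$.

Level $L-2$ has actions $\{0\}\cup[B]$. From an active state $s$, with child endstate $z$, it moves to a *result*.

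- Action $0$ gives *win* with probability $3/4$ and *lose* otherwise.
- Action $a\in[B]$ gives $\mathrm{tag}(a)$ with probability $1/2$. Otherwise it gives the pair $(i,\theta_{(s,z,a),i})$, with $i$ uniform on $[d]$.

This level has $S_0+B+2d+3\le S$ states. A result is *successful for $(b,j)$* if it is win, $\mathrm{tag}(b)$, or a pair $(i,v_j(i))$. With $e=(s,z,b)$, the success probabilities are
$$\tfrac34\ \text{ for }a=0,\qquad\tfrac34+\tfrac14u_{e,j}\ \text{ for }a=b,\qquad\text{at most }\tfrac12\ \text{ otherwise}.\tag{4}$$

**Case (i).** Results are absorbing. From start state $b$, level $L-1$ reads its child's endstate. It stays at $b$ on idle, turns $\mathrm{tag}(b)$ into win and other tags into lose, and copies every other result.

From start state $j$, level $L$ stays at $j$ if its child ends in a start state. It copies win and lose. It turns a pair $(i,\xi)$ into win if $\xi=v_j(i)$, and into lose otherwise.

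All non-start states of these two levels are absorbing. The reward is $\mathbf 1\{s^L=\text{win}\}$.

Call a slot *good* if $h_{L-1}<H_{L-1}$ and $h_L\le H_L/2$. At least $n_0/6$ slots are good. Any given slot is the first active one with probability at least
$$\frac{\rho}{n_0}\Big(1-\frac1{n_0}\Big)^{n_0-1}\ge\frac{\rho}{3n_0}.$$
If the first active slot is good, the episode earns $H(1-h_L/H_L)\ge H/2$ when its result is successful, and zero otherwise.

**Case (ii).** Every result moves to idle at the next transition of level $L-2$. Levels $L-1$ and $L$ each move to a single absorbing endstate at their only transition. Thus every level other than $L-3$ has one endstate.

The reward is $1$ when the top two levels are in start states $b,j$ and level $L-2$ holds a result that is successful for $(b,j)$. It is zero otherwise. Only the first slot is called good. It is active with probability $\rho/4$, and success earns $H/12$.

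In both cases the hMDP has size $(S,A,Z)$ and its reward does not depend on $\theta$. Moreover,
$$\sum_{\text{good slots}}\Pr(\text{the slot is the first active one})\cdot(\text{reward of success})\ge\frac{\rho H}{48}.\tag{5}$$

**The expert.** Suppose level $L-2$ acts from an active state while the top two levels are in start states $b,j$. The expert plays $b$ if $u_{(s,z,b),j}>0$. At all other decisions of that level it plays $0$. In these instances, a decision either has no effect on the rewards or determines the total reward through its success. By (4), this expert is optimal.

## A.3 PROOF OF THEOREM 4.1

*Proof.* Draw $\theta$ uniformly. Let $\omega$ contain the learner's seed, all resets in the $N$ training episodes, and the coins and indices used to generate results. It determines the number $k(\omega)$ of active slots, and $\mathbf Ek=N\rho$.

Given $\omega$ and the past, an active slot reveals at most two further bits: the expert's choice and one sign. All other observations are determined. Hence $\hat\pi$ takes at most $4^{k(\omega)}$ values for each $\omega$.

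Now run $\hat\pi$ in a new episode, and condition on a given good slot being the first active one. The pair $(e,j)$ is uniform, and the law of the history before the decision depends on $\theta$ only through $\hat\pi$. So the conditional probability $q_{e,j}$ of playing $b$ is a function of $\hat\pi$. By (4), the success probability falls short of the optimum by at least
$$\tfrac14\big[(u_{e,j})_+-q_{e,j}u_{e,j}\big].$$

When the first active slot is not good, or there is none, $\hat\pi$ cannot outperform the expert in conditional expectation, since no earlier action has any effect. If $N\rho\le md/200$, Lemma A.1 and (5) therefore give
$$\mathbf E[V^*-V^{\hat\pi}]\ge\frac{\rho H}{1152\sqrt d}.\tag{6}$$

Put $\alpha=200N/m$. If $\alpha\le1$, take $d=\rho=1$. Otherwise let $d$ be the largest power of two not exceeding $\min\{\alpha,S/8\}$, and take $\rho=d/\alpha$. Then
$$\frac{\rho}{\sqrt d}=\frac{\sqrt d}{\alpha}\ge\min\Big\{\frac1{\sqrt{2\alpha}},\frac{\sqrt S}{4\alpha}\Big\}.$$
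Since $m\ge SAZ/25$, the claimed bound holds on average over $\theta$, and hence for some $\theta$. $\square$

# B PROOF OF THEOREM 4.2

## B.1 NOTATION FOR THE PROOF

We use the normalized process of Section 4.2. The theorem is trivial for $N<3$, so assume $N\ge3$.

Generate the draws in each batch from a separate i.i.d. sequence for each row. In every LCB call, the function being averaged depends only on other batches. We can therefore apply (1) to every call and every possible sample count $m\le NT$. Choose $\delta$ so that the union bound is at most $1/N$. This gives $\lambda=O(\iota)$. Let $\mathcal G$ be the event that all these bounds hold, and write $\bar{\mathbf E}[\,\cdot\,]=\mathbf E[\mathbf 1_{\mathcal G}\,\cdot\,]$.

Define
$$\Delta_j=V^*-\underline V_j,\qquad\kappa_j=r+P\underline V_j-\underline Q_j,\qquad c_j=\underline V_j-\underline Q_j\ge0.$$
On $\mathcal G$, the argument of the clip in step 3 is at most $r+P\underline V_j$. Backward induction then gives $\Delta_j,\kappa_j\in[0,1]$. By (1), (2) and the triangle inequality for standard deviations,
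$$\kappa_j\le\mathrm{sd}(V^*)\sqrt\mu+\big(2\,\mathrm{sd}(\Delta_{j-1})+\mathrm{sd}(\Delta_j)\big)\sqrt\nu+\nu.\tag{7}$$

Take a fresh expert trajectory $(x_t,a_t)$. A subscript $t$ denotes evaluation at time $t$ of this trajectory. The expectation $\mathbf E_t$ conditions on the batches and on the trajectory through $a_t$.

Let $\zeta$ be the first $t$ with $\sum_{s\le t}\nu_s>1/100$, or $T+1$ if there is none. Put
$$\Phi_j=\sum_{t<\zeta}\kappa_{j,t}+\mathbf 1\{\zeta\le T\}.$$
Optimality of the expert gives
$$\Delta_{j,t}=\kappa_{j,t}-c_{j,t}+\mathbf E_t\Delta_{j,t+1}.\tag{8}$$
On $\mathcal G$ we have $\Delta_{j,\zeta}\le\mathbf 1\{\zeta\le T\}$. Summing (8) shows that, on $\mathcal G\cap\{t\le\zeta\}$,
$$\Delta_{j,t}+\mathbf E_t\sum_{t\le s<\zeta}c_{j,s}\le\mathbf E_t\Phi_j.\tag{9}$$

## B.2 THE PESSIMISTIC PHASE

The first lemma shows that a batch of demonstrations covers a fresh demonstration well.

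**Lemma B.1.** *Assign to each time $t$ a batch of $k$ demonstrations, with row counts $m^t_e$. The batches may coincide, but are independent of the fresh trajectory. Then*
$$\mathbf E\min\Big\{1,\sum_t\frac1{m^t_{e_t}+1}\Big\}\le\frac{48M\ln(2kT+2)}{k+1}.$$

*Proof.* The case $k=0$ is trivial. Let $N_e$ count the uses of row $e$ in one trajectory. Put $p_e=\mathbf E[1/(m_e^t+1)]$, which does not depend on $t$, and $q_e=\mathbf E\min\{1,p_eN_e\}$. By Jensen's inequality given the fresh trajectory, the left side is at most $\sum_eq_e$.

The variable $p_em_e^t$ dominates a sum of $k$ independent $[0,1]$ variables of mean $q_e$. If $kq_e\ge4$, the Chernoff bound gives
$$p_e\le\Pr(p_em_e^t\le kq_e/2)+\frac{2p_e}{kq_e}\le \exp(-kq_e/8)+\frac{p_e}2.$$
Also $p_e\ge1/(kT+1)$. Hence $kq_e\le8\ln(2kT+2)$, and this inequality holds when $kq_e<4$ as well. Summing over at most $3M$ rows completes the proof. $\square$

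Apply the lemma to each of the $J=O(\iota)$ terms in each sum of (2). For some $\gamma$ with $1/N\le\gamma=O(\iota^4M/N)$, we obtain
$$\mathbf E\min\Big\{1,\sum_t\mu_t\Big\}\le\gamma,\qquad\mathbf E\min\Big\{1,\sum_t\nu_t\Big\}\le2T\gamma.$$
Let $\Gamma=\sum_{t<\zeta}\nu_t$. Then $\Gamma\le1/100$, $\mathbf E\Gamma\le2T\gamma$ and $\Pr(\zeta\le T)\le200T\gamma$.

**Lemma B.2.** *On $\mathcal G$ we have $\Phi_J\le X+Y$, where $X,Y\ge0$ satisfy $\bar{\mathbf E}X^2=O(\iota\gamma)$ and $\bar{\mathbf E}Y=O(\iota T\gamma)$.*

*Proof.* Put $\Sigma_j=\sum_{t<\zeta}\mathrm{sd}_t(\Delta_j)^2$. By (7) and Cauchy–Schwarz, $\Phi_j\le X+Y_j$, where
$$X=\sum_{t<\zeta}\mathrm{sd}_t(V^*)\sqrt{\mu_t},\qquad Y_j=\big(2\sqrt{\Sigma_{j-1}}+\sqrt{\Sigma_j}\big)\sqrt\Gamma+\Gamma+\mathbf 1\{\zeta\le T\}.$$

*Bounding $X$.* Let $W=\sum_t\mathrm{sd}_t(V^*)^2\le T$. The quantity $\mathbf E_t\sum_{s\ge t}\mathrm{sd}_s(V^*)^2$ is the conditional variance of the remaining reward, so it is at most $1$. Expanding $W^k$ over ordered times and conditioning repeatedly gives $\mathbf EW^k\le k!$. Hence $\mathbf E\exp(W/2)\le2$ and $\Pr(W>2\ln(2TN))\le1/(TN)$. Since $X^2\le W\min\{1,\sum_t\mu_t\}$,
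$$\bar{\mathbf E}X^2\le2\gamma\ln(2TN)+1/N=O(\iota\gamma).$$

*Bounding $\Sigma_j$.* Let $j\ge1$. On $\mathcal G$, (8) gives $\mathbf E_t\Delta_{j,t+1}\ge(\Delta_{j,t}-\kappa_{j,t})_+$. Therefore
$$\mathrm{sd}_t(\Delta_j)^2\le\mathbf E_t\Delta_{j,t+1}^2-\Delta_{j,t}^2+2\kappa_{j,t}\Delta_{j,t}.$$
Sum over $t<\zeta$ and use $\Delta_{j,t}\le\mathbf E_t\Phi_j$ from (9). This yields
$$\bar{\mathbf E}\Sigma_j\le\bar{\mathbf E}\Big[\mathbf 1\{\zeta\le T\}+2\Phi_j\sum_{t<\zeta}\kappa_{j,t}\Big]\le2\bar{\mathbf E}\Phi_j^2.$$

*Contraction.* Since $\Gamma\le1/100$,
$$\Phi_j^2\le5\big(X^2+0.04\,\Sigma_{j-1}+0.01\,\Sigma_j+\Gamma+\mathbf 1\{\zeta\le T\}\big).$$
Write $\varphi_j=\bar{\mathbf E}\Phi_j^2$. For $j\ge2$ we get $\varphi_j\le0.4\varphi_{j-1}+0.1\varphi_j+O(\iota T\gamma)$, and so
$$\varphi_j\le\tfrac12\varphi_{j-1}+O(\iota T\gamma).$$
As $\varphi_1\le T^2$, the choice of $J$ gives $\varphi_{J-1},\varphi_J=O(\iota T\gamma)$. Finally, $Y=Y_J$ satisfies
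$$\bar{\mathbf E}Y\le\big(2\sqrt{2\varphi_{J-1}}+\sqrt{2\varphi_J}\big)\sqrt{2T\gamma}+202T\gamma=O(\iota T\gamma).\qquad\square$$

## B.3 THE COST OF THE BUDGET

In this subsection we condition on batches in $\mathcal G$ and omit the index $J$. Note that $\beta\le1$.

For a budgeted policy $\pi$, put $F_{P'}(\pi)=\mathbf E_{P',\pi}G_{P'}$ and $F^*_{P'}=\max_\pi F_{P'}(\pi)$. Let $\pi^+$ be the greedy completion of $\pi$ from step 7. Let $\pi^\circ$ be the expert stopped as in step 5. The truncated demonstrations are independent trajectories of $\pi^\circ$. Define
$$\psi(z)=\min\{z,z^2/\beta\},\qquad\epsilon_0=10\,\mathbf E\psi(\Phi).$$

**Lemma B.3.** *Every budgeted policy satisfies $V^*-V^{\pi^+}\le\Delta(x_1)-F_P(\pi)$. Moreover,*
$$\Delta(x_1)-\epsilon_0\le F_P(\pi^\circ)\le F_P^*\le\Delta(x_1).$$

*Proof.* Telescoping gives
$$V^{\pi^+}=\underline V(x_1)+\mathbf E_{\pi^+}\sum_{t\le T}(\kappa_t-c_t).$$
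All $\kappa_t$ are nonnegative, and $c_t=0$ after stopping. Thus $V^{\pi^+}\ge\underline V(x_1)+F_P(\pi)$. This proves the first claim and also $F_P^*\le\Delta(x_1)$.

Let $\tau\le\zeta$ be the time at which $\pi^\circ$ stops, with $\tau=T+1$ if it never does. By (3) and (8),
$$\Delta(x_1)-F_P(\pi^\circ)\le\mathbf E(\Phi-\beta)_++\mathbf E\Delta(x_\tau).$$
We have $(\Phi-\beta)_+\le\psi(\Phi)$. On $\{\tau=\zeta\}$ we have $\Delta(x_\tau)\le\mathbf 1\{\zeta\le T\}\le\psi(\Phi)$.

For the remaining event, put $C=\sum_{t<\zeta}c_t$ and $\bar C=\min\{C,\beta\}$. Then $\{\tau<\zeta\}=\{C>\beta\}$. By (9),
$$\mathbf E[\Delta(x_\tau)\mathbf 1\{\tau<\zeta\}]\le\mathbf E[\Phi\mathbf 1\{C>\beta\}]\le\mathbf E[\Phi\bar C]/\beta.$$

We bound the last term by an argument of Garsia (1973). Apply (9) at the first time the running cost exceeds $u\ge0$. This gives
$$\mathbf E(C-u)_+\le\mathbf E[\Phi\mathbf 1\{C>u\}].$$
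Since $\int_0^\beta(C-u)_+\,du\ge C\bar C/2$, integration yields $\mathbf E[C\bar C]\le2\mathbf E[\Phi\bar C]$.

Considering the cases $C\ge4\Phi$ and $C<4\Phi$ separately shows that
$$\Phi\bar C\le\tfrac14C\bar C+4\beta\psi(\Phi).$$
Hence $\mathbf E[\Phi\bar C]\le8\beta\,\mathbf E\psi(\Phi)$. The three contributions add up to at most $10\,\mathbf E\psi(\Phi)$. $\square$

## B.4 IMITATION WITH A FINITE MODEL CLASS

Consider a controlled process with finitely many histories and a finite set $\mathcal P$ of transition models. Each $P'\in\mathcal P$ has a trajectory payoff $G_{P'}$ with values in an interval of length $R$. Define $F_{P'}$ and $F^*_{P'}$ as above.

The *gap* of an action under $P'$ is the optimal expected payoff at the current history, minus the optimal expected payoff after choosing that action. For a trajectory $\omega$, put
$$\mathcal L_{P'}(\omega)=\min\{1,\ (\text{sum of the gaps along }\omega)/R\}.$$
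Let $\mathrm{lik}_{P'}(\omega)$ be the product of its transition probabilities. Given trajectories $\omega_1,\dots,\omega_n$, select
$$\tilde\pi\in\arg\min_\pi\ \max_{P'\in\mathcal P}\Big\{\sum_{i=1}^n\big[\ln\mathrm{lik}_{P'}(\omega_i)-\mathcal L_{P'}(\omega_i)\big]+\frac n2\mathbf E_{P',\pi}\mathcal L_{P'}\Big\}.\tag{10}$$
The minimum is over randomized history-dependent policies, and it exists by compactness.

**Lemma B.4.** *If the $\omega_i$ are independent trajectories of any policy $\pi^\circ$ under $\bar P\in\mathcal P$, then*
$$\mathbf E[F^*_{\bar P}-F_{\bar P}(\tilde\pi)]\le4\big(F^*_{\bar P}-F_{\bar P}(\pi^\circ)\big)+\frac{4R\ln|\mathcal P|}{n}.$$

*Proof.* The suboptimality of a policy is its expected sum of gaps. Split this sum at the first term that takes the running total above $R$. The earlier terms total at most $R\mathcal L_{\bar P}$. If such a term exists, then $\mathcal L_{\bar P}=1$, and the sum from that term onward has conditional mean at most $R$. Thus, for every $\pi$,
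$$R\,\mathbf E_{\bar P,\pi}\mathcal L_{\bar P}\le F^*_{\bar P}-F_{\bar P}(\pi)\le2R\,\mathbf E_{\bar P,\pi}\mathcal L_{\bar P}.\tag{11}$$

We next use the exponential-moment argument familiar from likelihood estimation (Zhang, 2006). Policy probabilities cancel in likelihood ratios, and $\exp(-z)\le1-z/2$ on $[0,1]$. Hence
$$\mathbf E_{\bar P,\pi^\circ}\Big[\frac{\mathrm{lik}_{P'}}{\mathrm{lik}_{\bar P}}\exp(-\mathcal L_{P'})\Big]\le\mathbf E_{P',\pi^\circ}\exp(-\mathcal L_{P'})\le\exp\big(-\tfrac12\mathbf E_{P',\pi^\circ}\mathcal L_{P'}\big).$$

Let $\Lambda_{P'}$ be the expression in braces in (10) at $\pi=\pi^\circ$, minus $\sum_i\ln\mathrm{lik}_{\bar P}(\omega_i)$. By independence, $\mathbf E\exp(\Lambda_{P'})\le1$. Jensen's inequality then gives $\mathbf E\max_{P'}\Lambda_{P'}\le\ln|\mathcal P|$.

By the definition of $\tilde\pi$,
$$\frac n2\mathbf E_{\bar P,\tilde\pi}\mathcal L_{\bar P}-\sum_i\mathcal L_{\bar P}(\omega_i)\le\max_{P'}\Lambda_{P'}.$$
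Take expectations and apply (11) to both policies. $\square$

## B.5 PROOF OF THEOREM 4.2

*Proof.* The complement of $\mathcal G$ contributes at most $1/N$ to the normalized loss.

Suppose first that $N\le D$. The greedy policy is the completion of the policy that stops immediately, whose payoff is zero. By Lemma B.3, (9) and Lemma B.2, its normalized loss is at most
$$\bar{\mathbf E}\Phi_J+1/N=O\big(\iota^5(\sqrt{M/N}+TM/N)\big).$$

Now suppose $N>D$. The grid satisfies $\ln|\mathcal P|=O(\iota D)$. It contains a model $\bar P$ whose rows are within total variation $\eta=1/(N^2T)$ of those of $P$. For every budgeted policy,
$$|F_P(\pi)-F_{\bar P}(\pi)|\le3T\eta.$$
The laws of the $n$ truncated demonstrations under $P$ and $\bar P$ differ by at most $nT\eta\le1/N$. Here the expert is extended arbitrarily to histories it never reaches. So Lemma B.4 holds for $P$ with an additional error $O(1/N)$.

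Condition on batches in $\mathcal G$. Lemma B.3 and Lemma B.4 with $R=2\beta$ give
$$\mathbf E[V^*-V^{\tilde\pi^+}]\le\epsilon_0+\mathbf E[F_P^*-F_P(\tilde\pi)]\le5\epsilon_0+O\Big(\frac{\iota\beta D+1}{N}\Big).$$

Considering the cases $X\ge Y$ and $X<Y$ shows that $\psi(X+Y)\le4X^2/\beta+2Y$. By Lemma B.2, the normalized loss is therefore
$$O\Big(\iota^5\Big(\frac{M}{\beta N}+\frac{\beta D}{N}+\frac{TM}{N}\Big)\Big).$$
Substitute $\beta=\sqrt{M/D}$, use $T\le2H$, and multiply by $H$. Since $\sqrt{M/N}\le\sqrt{MD}/N$ exactly when $N\le D$, the first claim follows.

For the second claim, apply (10) directly to all $N$ demonstrations in the original process. Use the same grid, with the normalized total reward as payoff. Then $R=1$ and the demonstrator is optimal. Lemma B.4 and the same approximation give loss $O(\iota HD/N)$. $\square$

# C PROOFS OF THE COROLLARIES

*Proof of Corollary 4.3.* For the upper bound, run Algorithm 1 before episode $k$ on the $k$ available demonstrations, and sum Theorem 4.2 over $k\le K$.

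For the lower bound, an interactive learner can simulate the agent and its demonstrations in $2K$ episodes. It then outputs the uniform mixture of the agent's $K$ policies. Its loss is the agent's expected regret divided by $K$, so Theorem 4.1 applies. $\square$

*Proof of Corollary 4.4.* For $L\ge4$, the claim follows from Theorems 4.1(i) and 4.2.

For $L\le3$, Rajaraman et al. (2020) show that copying a deterministic expert at the observed state-time pairs has loss $O(|\mathcal S|H^2/N)$. Here $|\mathcal S|\le S^L$, which gives the upper bound.

For the lower bound, take the four active levels of construction (i) with $d=1$, and identify the pairs $(1,+1)$ and $(1,-1)$ with win and lose.

- For $L=3$, delete the level holding $j$. There are $n_0=H_3$ slots, and those with $h_3\le H_3/2$ are good.
- For $L=2$, also set $B=1$, identify the tag with win, and delete the level holding $b$. There is one slot, and it is good.
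- For $L=1$, also delete the level holding $z$.

In each case the reward indicates a win at the top level, (4) and (5) hold, and $m=\Omega(S^L)$. The proof of (6) applies unchanged. Taking $\rho=\min\{1,m/(200N)\}$ gives loss $\Omega(HS^L/N)$ for $N\ge S^4$. $\square$
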